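# Stabilizer nullity is the classical cost of the statistical complexity of quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the statistical complexity that non-Clifford gates add to a circuit is a quantum effect. For Clifford circuits, and for unrestricted unitaries, the Rademacher complexity of the transition probabilities equals that of a class of classical reversible circuits on every sample. Between these extremes we find a sharp threshold, set by the unitary stabilizer nullity $\nu(V)$ of the resource gate $V$. Classical affine computation with $\nu(V)k$ adaptive parity queries is, on every sample, at least as complex as Clifford circuits with $k$ copies of $V$. With any constant fraction fewer queries, it is less complex by a factor $2^{\Omega(k)}$ on some sample. This holds for every non-Clifford gate, however small its free robustness. In particular, matching $k$ quantum Toffoli gates takes at least $(3-o(1))k$ classical ones. We prove the same threshold for success probabilities, and give an explicit separation for both the expected Rademacher and Gaussian complexities. All results are unconditional.

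## I. Introduction

The Rademacher and Gaussian complexities measure how well a learning model fits noise, and they control its generalization error [1]. Bu, Koh, Li, Luo and Zhang [2] studied them for the transition probabilities of circuits built from free channels and $k$ uses of a resource channel $\Psi$. They proved that the resource multiplies the complexity on any sample by at most $(1+2\gamma(\Psi))^k$, where $\gamma$ is the free robustness. Related work treats other measures of magic, noise, and function approximation [3, 4].

These comparisons take the free circuits as the baseline, so they do not tell us whether the added complexity is quantum. The Toffoli gate is a resource for Clifford circuits, but it is also a classical gate, and it enriches CNOT circuits too. We therefore ask: *how much classical nonlinearity is needed to match, on every sample, the statistical complexity of $k$ resource gates?*

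We answer this question asymptotically for every gate, with nonlinearity counted in parity queries. The cost per gate is its unitary stabilizer nullity, an integer introduced to bound gate counts in exact synthesis [5, 6].

The closest earlier results go in the simulation direction. Gosset, Kothari and Zhang [7] showed that a Boolean function whose oracle uses $k$ $T$ gates has a nonadaptive parity decision tree of depth $k+1$. Girish, May, Parham and Yuen [8] obtained similar simulations for general gates, and Mazumder [9] derived further $T$-count bounds from the reduction in [7]. Our upper bound is a many-output version of their argument. Our main contribution is the converse: for no gate can the number of queries be reduced by a constant fraction, even with adaptive queries and free affine output maps. We know of no earlier result of this kind, nor of an earlier proof that a quantum Toffoli gate can do the work of three classical AND gates.

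The proof draws on quantum fingerprinting [10], heavy-output tests [11], and polynomial evaluation with few multiplications [12].

## II. Preliminaries

### A. Function classes and statistical complexity

Following [2], an $n$-qubit unitary $U$ defines the function $f_U(x,y)=|\langle y|U|x\rangle|^2$ on $\mathbb F_2^n\times\mathbb F_2^n$. A classical map $g:\mathbb F_2^n\to\mathbb F_2^n$ likewise defines $f_g(x,y)=\mathbf 1[y=g(x)]$. For a set $\Omega$ of unitaries or maps and a sample $S=(z_1,\dots,z_m)$ of input-output pairs, let

$$\hat R_S(\Omega)=\mathbb E\,\sup_{\Phi\in\Omega}\frac1m\sum_{i=1}^m\epsilon_i f_\Phi(z_i),$$

where the $\epsilon_i$ are independent uniform signs. This is $\hat R_S(\mathcal F(\Omega))$ in the notation of [2]. Standard normal $\epsilon_i$ give the Gaussian complexity $\hat G_S$. Averaging over $S\sim D^m$ gives $R_D$ and $G_D$.

### B. Quantum circuits with limited resources

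Let $\mathcal{STAB}^{(k)}_V$ be the set of $n$-qubit unitaries built from Clifford gates and at most $k$ copies of a fixed $q$-qubit gate $V$. We write $\mathcal{STAB}$ when $k=0$.

Label the Hermitian Pauli operators by $a\in\mathbb F_2^{2q}$, so that $P_aP_b=(-1)^{[a,b]}P_bP_a$. The set

$$\Pi(V)=\{a: V^\dagger P_aV\text{ is a Pauli operator up to phase}\}$$

is a subspace. The *unitary stabilizer nullity* [6] is

$$\nu(V)=2q-\dim\Pi(V).$$

It vanishes exactly on Clifford gates. We have $\nu(T)=1$ and $\nu(CCZ)=3$.

### C. Classical circuits with limited nonlinearity

Let $\mathcal{REV}^{(K)}$ be the set of permutations of $\mathbb F_2^n$ built from NOT gates, CNOT gates and at most $K$ Toffoli gates.

Let $\mathcal{PAR}^{(K)}$ be the set of maps $\mathbb F_2^n\to\mathbb F_2^n$ computed as follows. One adaptively queries at most $K$ parities of $x$, and then applies to $x$ an affine map that may depend arbitrarily on the answers. Then

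$$\mathcal{REV}^{(K)}\subset\mathcal{PAR}^{(K)}.\tag{1}$$

To see this, go through the Toffoli gates in order and query one control of each. Given the earlier answers, that control is an affine function of $x$, and once it is known the gate is affine. This standard argument from multiplicative complexity (see, e.g., [13]) applies to any circuit with $K$ AND gates and unlimited XOR gates, NOT gates and workspace.

## III. Results

### A. Statistical complexity bounds

We begin with three cases in which the complexity is entirely classical.

**Proposition 1.** *On every sample, the two classes in each pair below have equal Rademacher complexity and equal Gaussian complexity:*

1. *$\mathcal{STAB}$ and $\mathcal{REV}^{(0)}$;*
2. *all $n$-qubit unitaries and all permutations of $\mathbb F_2^n$;*
3. *the circuits $H^{\otimes n}CH^{\otimes n}$, with $C$ built from $Z$, $CZ$ and at most $k$ $CCZ$ gates, and the circuits consisting of NOT gates only.*

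The next two theorems locate the classical cost of a limited number of resource gates.

**Theorem 2.** *For every gate $V$, all $n$ and $k$, and every sample $S$,*

$$\hat R_S\big(\mathcal{STAB}^{(k)}_V\big)\le \hat R_S\big(\mathcal{PAR}^{(\nu(V)k)}\big).$$

*The same holds for $\hat G_S$. In fact, each $f_U$ with $U\in\mathcal{STAB}^{(k)}_V$ is a convex combination of functions $f_g$ with $g\in\mathcal{PAR}^{(\nu(V)k)}$.*

**Theorem 3.** *Let $V$ be any non-Clifford gate and let $0<\delta<1$. There are $c,C>0$ such that, for all sufficiently large $k$ and all $n\ge 2^{Ck}$, some sample $S$ satisfies*

$$\hat R_S\big(\mathcal{STAB}^{(k)}_V\big)>2^{ck}\,\hat R_S\big(\mathcal{PAR}^{(K)}\big)\qquad\text{for all }K\le(1-\delta)\nu(V)k .$$

Proposition 1 and Theorem 2 are proved in Appendix B, and Theorem 3 in Appendix E.

Let $K_V(k)$ be the least $K$ such that $\hat R_S(\mathcal{STAB}^{(k)}_V)\le\hat R_S(\mathcal{PAR}^{(K)})$ for all $n$ and $S$. The two theorems give

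$$\lim_{k\to\infty}\frac{K_V(k)}{k}=\nu(V).$$

The limit is unchanged if the comparison may lose a factor $2^{o(k)}$. Applying Theorem 2 to a second gate also lets us compare quantum resources with each other.

**Corollary 4.** *The sample of Theorem 3 satisfies*

$$\hat R_S\big(\mathcal{STAB}^{(k)}_V\big)>2^{ck}\,\hat R_S\big(\mathcal{STAB}^{(k')}_{V'}\big)$$

*for every gate $V'$ and every $k'$ with $\nu(V')k'\le(1-\delta)\nu(V)k$.*

Taking $V'=V$ shows that the nested hierarchy of [2] has an exponential gap between levels $(1-\delta)k$ and $k$, for every non-Clifford gate.

***Example 1.*** Let $V=e^{i\vartheta Z}$ for a fixed small $\vartheta>0$. Its free robustness tends to zero with $\vartheta$, but its nullity is one. Hence $k$ copies of $V$ are exponentially more complex on some sample than $0.99k$ $T$ gates, and also than $0.99k$ classical Toffoli gates. The constant $c$ depends on the angle, while the threshold does not.

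***Example 2.*** The $CCZ$ gate is Clifford equivalent to the Toffoli gate, so $\mathcal{REV}^{(k)}\subset\mathcal{STAB}^{(k)}_{CCZ}$. By (1) and Theorem 3, classical reversible circuits need at least $(3-o(1))k$ Toffoli gates to match $k$ quantum Toffoli gates on all samples.

Theorem 3 concerns $k=O(\log n)$. Its sample has size exponential in $n$ and is found by the probabilistic method. For $CCZ$, at the smaller rate $3/2$, there is an explicit separation with linear width that is already visible at polynomial sample size.

**Theorem 5.** *Let $0<\delta<1$. There is $c>0$ such that, for all sufficiently large $k$ and $n=3k$, an explicit distribution $D$ satisfies*

$$R_D\big(\mathcal{STAB}^{(k)}_{CCZ}\big)\ge\frac1{\sqrt{8m}},\qquad R_D\big(\mathcal{REV}^{(K)}\big)\le O\!\left(\frac{k^3}{m}\right)+2^{-ck}$$

*for all $m\ge1$ and $K\le(1-\delta)\frac32k$. The same bounds hold for $G_D$.*

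We prove Theorem 5 in Appendix F.

### B. Success probability bounds

The threshold $\nu(V)k$ also governs how well the two classes solve problems, and here linear width suffices. For $X_0\subset\mathbb F_2^{n}$ and a relation $\mathcal R\subset X_0\times\mathbb F_2^{n}$, the success probability on a uniform input is

$$\mathrm{succ}(\Phi)=\frac1{|X_0|}\sum_{(x,y)\in\mathcal R}f_\Phi(x,y).$$

**Theorem 6.** *Let $V$ be any non-Clifford gate and let $0<\delta<1$. There is $c>0$ such that, for all sufficiently large $k$, there are $n=O(k)$, $X_0$, $\mathcal R$ and $U\in\mathcal{STAB}^{(k)}_V$ with*

$$\mathrm{succ}(U)\ge1-2^{-ck},\qquad \mathrm{succ}(g)\le2^{-ck}$$

*for every $g\in\mathcal{PAR}^{(K)}$ with $K\le(1-\delta)\nu(V)k$.*

The proof occupies Appendices C–E. By averaging, the classical bound also holds for randomized circuits with $K$ AND gates. By Theorem 2, some map with $\nu(V)k$ queries does as well as $U$.

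For the loss $1-f_\Phi$ of [2] and $D$ uniform on $\mathcal R$, the expected accuracy $1-er_D(\Phi)$ is proportional to $\mathrm{succ}(\Phi)$. Below the threshold, the best accuracies of the two classes therefore differ by a factor $2^{\Omega(k)}$.

## IV. Conclusion

We compared the statistical complexity of quantum circuits with that of classical circuits of limited nonlinearity. The two agree for Clifford circuits and for unrestricted unitaries. In between, a resource gate costs asymptotically exactly $\nu(V)$ parity queries. This gives the nullity an operational meaning that tolerates error, although the nullity itself is discontinuous in $V$.

Two questions remain open. First, we have not proved Theorem 3 for the Gaussian complexity or for $n=\mathrm{poly}(k)$. In those settings we have only Theorem 5. Second, the threshold is exact for parity queries, but for classical Toffoli gates it is only a lower bound, and the true cost may be much larger.

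## Appendix A: Standard tools

**(A1) Convexity.** The Rademacher and Gaussian complexities are monotone under inclusion and unchanged by taking convex hulls.

**(A2) Azuma–Hoeffding.** Let $\xi_1,\dots,\xi_t\in[0,b]$ be adapted to a filtration. Each tail of $\sum_i(\xi_i-\mathbb E[\xi_i\mid\text{past}])$ at distance $\lambda$ has probability at most $e^{-2\lambda^2/(tb^2)}$. Consequently, the average of $N$ independent complex variables of modulus at most one differs from its mean by $O(\sqrt{p/N})$ in $L^p$.

**(A3) Hypercontractivity [14].** A real polynomial $P$ of degree at most $j$ in independent uniform signs satisfies $\|P\|_p\le(p-1)^{j/2}\|P\|_2$ for $p\ge2$.

**(A4) Compilation.** The Clifford group and any non-Clifford unitary generate a dense subgroup of the unitary group modulo phases [15]. In fixed dimension, any such gate set approximates any unitary to error $\varepsilon$ with $\mathrm{polylog}(1/\varepsilon)$ gates, without using inverses [16].

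**(A5) Limited independence.** The values of a uniformly random polynomial of degree less than $j$ over a finite field are uniform and $j$-wise independent.

## Appendix B: Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* In each pair the classical class is contained in the quantum one. By (A1), it suffices to write each $f_U$ as a mixture of classical maps.

(1) The Choi vector of a Clifford unitary is a stabilizer state, so $f_U$ is a constant multiple of the indicator of an affine subspace $W$ [17]. Since $f_U$ is doubly stochastic, $W$ projects onto both factors and $f_U=2^{n-\dim W}\mathbf 1_W$. In the direction space of $W$, the kernels of the two projections have equal dimension, so they have a common complement. This complement is the graph of an invertible linear map. Its $2^{\dim W-n}$ cosets in $W$ are graphs of affine bijections, and $f_U$ is the average of their indicators.

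(2) This is Birkhoff's theorem on doubly stochastic matrices.

(3) These circuits commute with every $X^a$. Thus $f_U(x,y)=f_U(0,x+y)$, which is a mixture of translations. ∎

*Proof of Theorem 2.* Conjugation by a unitary $U$ induces a linear bijection $\Pi(U)\to\Pi(U^\dagger)$, so $\nu(U^\dagger)=\nu(U)$. The space $\Pi(U_1U_2)$ contains every $a\in\Pi(U_1)$ whose image lies in $\Pi(U_2)$, so $\nu(U_1U_2)\le\nu(U_1)+\nu(U_2)$. Idle qubits do not change $\nu$. Hence, for $U\in\mathcal{STAB}^{(k)}_V$, the subspace

$$A=\{a\in\mathbb F_2^n: UX^aU^\dagger\text{ is a Pauli operator up to phase}\}$$

has codimension at most $\nu(V)k$.

For $a\in A$, let $Ma$ be the $X$ part of that Pauli operator. Then $M$ is linear and $f_U(x+a,y+Ma)=f_U(x,y)$.

For each coset of $A$, fix a representative $x_0$, draw $y_0$ from $f_U(x_0,\cdot)$, and put $g(x_0+a)=y_0+Ma$. The coset of an input is identified by at most $\nu(V)k$ parities, and $g$ is affine on each coset. So $g\in\mathcal{PAR}^{(\nu(V)k)}$, and $\mathbb E f_g=f_U$. Now apply (A1). ∎

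## Appendix C: A direct product lemma

Both separations use a penalty $\sigma$ on input-output pairs that is large on average over every large affine subspace.

**Lemma 7.** *Let $\mathcal X,\mathcal Y$ be vector spaces over $\mathbb F_2$, with $N=\dim\mathcal X+\dim\mathcal Y$. Let $\sigma:\mathcal X\times\mathcal Y\to[0,b]$ have average at least $\beta>0$ on every affine subspace of dimension greater than $w_0\ge0$. Suppose that $g:\mathcal X^t\to\mathcal Y^t$ is computed by $K$ adaptive parity queries followed by an affine map, and that, for some $\rho>0$,*

$$\dim\mathcal X-K/t\ \ge\ w_0+\rho N .$$

*Then, for uniform $x\in\mathcal X^t$,*

$$\Pr\Big[\sum_{i=1}^t\sigma(x_i,g(x)_i)\le\rho\beta t/2\Big]\le e^{-\rho^2\beta^2t/(2b^2)} .$$

*Proof.* Condition on the answers to the queries, and put $z_i=(x_i,g(x)_i)$. Then $(z_1,\dots,z_t)$ is uniform on an affine subspace $W$ of dimension at least $t\dim\mathcal X-K$.

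Take the direction vectors of $W$ that vanish on blocks $1,\dots,i-1$, and let $W_i$ be their projection to block $i$. Given $z_1,\dots,z_{i-1}$, the variable $z_i$ is uniform on a coset of $W_i$. Moreover,

$$\sum_i\dim W_i=\dim W\ge t(w_0+\rho N).$$

Since each $\dim W_i\le N$, at least $\rho t$ indices have $\dim W_i>w_0$. The conditional means of the $\sigma(z_i)$ therefore always sum to at least $\rho\beta t$. Apply (A2) with $\lambda=\rho\beta t/2$. ∎

## Appendix D: A circuit that uses the full nullity

**Lemma 8.** *Let $V$ be a non-Clifford gate, $\nu=\nu(V)$ and $0<\eta<1$. For all sufficiently large $\ell$ there are spaces $\mathcal X,\mathcal Y$ with $\dim\mathcal X=\nu\ell$ and $\dim\mathcal Y=O(\log\ell)$, a function $\sigma:\mathcal X\times\mathcal Y\to[0,\infty)$, and a circuit of Clifford gates and $\ell+o(\ell)$ copies of $V$, with the following properties.*

*(i) Run the circuit on $|x\rangle|0\rangle$ for uniform $x\in\mathcal X$, and measure a designated register to get $y\in\mathcal Y$. Then $\mathbb E\,\sigma(x,y)\le5\eta$.*

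*(ii) The average of $\sigma$ on every affine subspace of $\mathcal X\times\mathcal Y$ of dimension greater than $\ell^{0.95}$ is at least $1/3$.*

Steps 1–3 use $\ell$ copies of $V$ to write a fingerprint of $\nu\ell$ input bits on $O(\log\ell)$ qubits. Step 4 measures it in a pseudorandom basis and penalizes unlikely outcomes. Step 5 shows that everything else costs $o(\ell)$ gates. Throughout, $\ell\to\infty$, and implied constants depend only on $V$ and $\eta$.

First fix a nonnegative polynomial $\phi$, of some degree $\kappa\ge1$, with

$$\int_0^\infty\phi(s)e^{-s}ds=1,\qquad\int_0^\infty s\,\phi(s)e^{-s}ds\le\eta.\tag{2}$$

One exists because polynomials are dense in $L^2((1+s)e^{-s}ds)$: approximate the indicator of $[0,\eta/2]$, square, and normalize. Set

$$d=\lceil16(\kappa+1)\log_2\ell\rceil,\qquad\mathcal Y=\mathbb F_2^{d+q}.$$

Let $Q$ be a complement of $\Pi(V)$ in $\mathbb F_2^{2q}$, so $\dim Q=\nu$. Put $\mathcal X=Q^\ell\subset\mathbb F_2^{2q\ell}$.

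### Step 1: Small Fourier coefficients

Write $V_a=P_aVP_a$. For $a=(a_1,\dots,a_\ell)\in\mathbb F_2^{2q\ell}$, let $U_a=V_{a_\ell}\cdots V_{a_1}$, a unitary on $q$ qubits. For $\Delta\in\mathcal X$ and $b\in\mathbb F_2^{2q}$ define

$$h_{\Delta,b}(a)=\langle0|U_a^\dagger P_bU_{a+\Delta}|0\rangle .$$

Clearly $|h_{\Delta,b}|\le1$.

**Claim 1.** *There are a constant $0<\theta<1$ and a set $\mathcal E\subset\mathcal X$, with $0\in\mathcal E$ and $|\mathcal E|\le2^{O(\ell^{0.9}\log\ell)}$, such that for $\Delta\notin\mathcal E$ and every $b$, all Fourier coefficients of $h_{\Delta,b}$ have modulus at most $\theta^{\ell^{0.9}}$.*

*Proof.* For $e\in Q$, expand

$$V^\dagger P_bV_e=\sum_{b'}\tau(b,e,b')P_{b'}.$$

By unitarity, $\sum_{b'}|\tau(b,e,b')|^2=1$. Call the triple $(b,e,b')$ *lossless* if $|\tau|=1$, and *lossy* otherwise. There are finitely many triples, so some $\theta<1$ bounds $|\tau|$ on all lossy ones.

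If $(b,e,b')$ is lossless, then $V^\dagger P_bP_eVP_e$ is proportional to $P_{b'}$, and so $b+e\in\Pi(V)$. Since $Q$ is a complement of $\Pi(V)$, the label $b$ determines $e$, and hence also $b'$.

For a single label $a$ we have $V_{a+e}=P_aV_eP_a$, which gives

$$V_a^\dagger P_bV_{a+e}=\sum_{b'}(-1)^{[a,\,b+b']}\tau(b,e,b')P_{b'} .$$

Iterating, with $b_\ell=b$,

$$h_{\Delta,b}(a)=\sum_{b_{\ell-1},\dots,b_0}\langle0|P_{b_0}|0\rangle\prod_{j=1}^\ell\tau(b_j,\Delta_j,b_{j-1})\,(-1)^{[a_j,\,b_j+b_{j-1}]} .$$

With $b_\ell$ fixed, different paths give different characters of $a$. Each Fourier coefficient therefore comes from one path.

Let $\mathcal E$ be the set of $\Delta$ for which some path, from any starting label, has at most $\ell^{0.9}$ lossy steps. The zero path shows that $0\in\mathcal E$. Such a $\Delta$ is determined by $b_\ell$, the positions of the lossy steps, and the pairs $(\Delta_j,b_{j-1})$ at those positions. Hence

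$$|\mathcal E|\le4^q\big(16^q(\ell+1)\big)^{\ell^{0.9}}.$$

For $\Delta\notin\mathcal E$, every path has more than $\ell^{0.9}$ factors of modulus at most $\theta$. ∎

### Step 2: Averaging over a small subspace

Let $\mu=\lceil\ell^{0.8}\rceil$.

**Claim 2.** *There is a linear map $L:\mathbb F_2^\mu\to\mathbb F_2^{2q\ell}$ such that*

$$\big|\mathbb E_{u\in\mathbb F_2^\mu}\,h_{\Delta,b}(x+Lu)\big|\le2^{-\sqrt\ell}$$

*for all $x\in\mathcal X$, all $\Delta\in\mathcal X\setminus\mathcal E$ and all $b$.*

*Proof.* Choose $L$ uniformly. Fix $(x,\Delta,b)$, call the average $I$, and let $p=2\lceil\sqrt\ell\rceil$. Then

$$\mathbb E_L|I|^p=\mathbb E_{u_1,\dots,u_p}\,\mathbb E_L\prod_{i=1}^ph_i(x+Lu_i),$$

where half of the $h_i$ equal $h_{\Delta,b}$ and the rest equal its conjugate.

Fix $u_1,\dots,u_p$, of rank $p-\omega$, and expand each $h_i$ in characters $\chi_i\in\mathbb F_2^{2q\ell}$. Averaging over $L$ leaves only the tuples with $\sum_i\chi_iu_i^{\mathsf T}=0$, and there are $2^{2q\ell\omega}$ of these. By Claim 1, the inner expectation has modulus at most $2^{2q\ell\omega}\theta^{p\ell^{0.9}}$. It is also at most one.

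Let $\omega_0=\lceil\ell^{0.25}\rceil$. If $\omega\ge\omega_0$, then some $\omega_0$ of the vectors each lie in the span of their predecessors. This has probability at most $2^p2^{(p-\mu)\omega_0}$. Therefore

$$\mathbb E_L|I|^p\le2^{2q\ell\omega_0}\theta^{p\ell^{0.9}}+2^{p+(p-\mu)\omega_0}=2^{-\Omega(\ell^{1.4})}+2^{-\Omega(\ell^{1.05})}.$$

Markov's inequality at level $2^{-\sqrt\ell}$ costs a factor $2^{p\sqrt\ell}=2^{O(\ell)}$. The union bound over $(x,\Delta,b)$ costs another $2^{O(\ell)}$. The total failure probability tends to zero. ∎

### Step 3: Fingerprints

Fix this $L$. For a function $\Gamma:\mathbb F_2^d\to\mathbb F_2^\mu$, define the $(d+q)$-qubit states

$$|\psi_x\rangle=2^{-d/2}\sum_{v\in\mathbb F_2^d}|v\rangle\otimes U_{x+L\Gamma(v)}|0\rangle .$$

All their amplitudes have modulus at most $2^{-d/2}$. Let each of the $\mu$ output bits of $\Gamma$ be the first coordinate of an independent random polynomial of degree less than $2\ell$ over $\mathbb F_{2^d}$. By (A5), the values $\Gamma(v)$ are uniform and $2\ell$-wise independent.

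**Claim 3.** *For some such $\Gamma$,*

$$|\langle\psi_x|Z^y|\psi_{x'}\rangle|\le2\cdot2^{-d/4}\qquad\text{for all }y\in\mathcal Y\text{ and all }x,x'\in\mathcal X\text{ with }x+x'\notin\mathcal E.\tag{3}$$

*Proof.* Write $y=(y_1,y_2)\in\mathbb F_2^d\times\mathbb F_2^q$, $\Delta=x+x'$ and $P_b=Z^{y_2}$. The overlap equals

$$J=2^{-d}\sum_v(-1)^{y_1\cdot v}h_{\Delta,b}(x+L\Gamma(v)).$$

Claim 2 gives $|\mathbb E_\Gamma J|\le2^{-\sqrt\ell}\le2^{-d/4}$. The moment $\mathbb E|J-\mathbb EJ|^{2\ell}$ is the same as for fully independent values of $\Gamma$. By (A2) and $2^d\ge\ell^{16}$,

$$\Pr\big[|J-\mathbb EJ|>2^{-d/4}\big]\le\big(O(\sqrt\ell\,2^{-d/4})\big)^{2\ell}=2^{-\Omega(\ell\log\ell)}.$$

There are only $2^{O(\ell)}$ triples $(x,x',y)$, so a union bound applies. ∎

### Step 4: The measurement and the penalty

Fix this $\Gamma$, and now put $p=128q\ell$. For $w\in\mathcal Y$, let

$$r(w)=i^{r_1(w)}(-1)^{r_2(w)},$$

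where $r_1,r_2$ are the first two coordinates of a random polynomial of degree less than $2\kappa p$ over $\mathbb F_{2^{d+q}}$. The phases $r(w)$ are uniform on $\{\pm1,\pm i\}$ and $2\kappa p$-wise independent. Every moment used below has degree at most $2\kappa p$ in these phases, so we may compute as if they were independent.

Apply $\mathrm{diag}(r)$ to $|\psi_x\rangle$, then a Hadamard gate on each qubit, and measure. The outcome $y$ has probability $|\alpha(x,y)|^2/|\mathcal Y|$, where

$$\alpha(x,y)=\sum_{w\in\mathcal Y}r(w)\,\langle w|Z^y|\psi_x\rangle .$$

For $z=(x,y)$ define

$$\sigma(z)=\phi\big(|\alpha(z)|^2\big).$$

Since $|\alpha|^2\le|\mathcal Y|$, we have $0\le\sigma\le\ell^{O(1)}$.

*Moments.* Call $z=(x,y)$ and $z'=(x',y')$ *far* if $x+x'\notin\mathcal E$. Consider the joint cumulants of $\alpha(z)$, $\alpha(z')$ and their conjugates.

- The means vanish, as do the second moments with no conjugate, because $\mathbb Er=\mathbb Er^2=0$.
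- We have $\mathbb E|\alpha(z)|^2=1$.
- For a far pair, $\mathbb E\,\overline{\alpha(z)}\alpha(z')=\langle\psi_x|Z^{y+y'}|\psi_{x'}\rangle=O(2^{-d/4})$ by (3).
- A cumulant of fixed order $j\ge3$ is a constant times a sum over $w$ of products of $j$ amplitudes. Bounding $j-2$ of them by $2^{-d/2}$ and applying Cauchy–Schwarz to the other two shows that it is $O(2^{-d/2})$.

Moments are polynomials in cumulants. So moments of bounded order agree, up to these errors, with those of independent standard complex Gaussians. The squared modulus of such a Gaussian has density $e^{-s}$. By (2),

$$\mathbb E\,\sigma(z)=1+O(2^{-d/2}),\qquad\mathbb E\,\sigma(z)^2=O(1),\qquad\mathbb E\,|\alpha(z)|^2\sigma(z)\le2\eta,\tag{4}$$

and for far pairs

$$\mathbb E\,\sigma(z)\sigma(z')=1+O(2^{-d/4}).\tag{5}$$

*Small subspaces.* Call an affine subspace $W'\subset\mathcal X\times\mathcal Y$ *separated* if it has dimension $d$ and any two distinct points of it are far. For such $W'$, put

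$$\Lambda=2^{-d}\sum_{z\in W'}\sigma(z)-1.$$

Equations (4) and (5) give $\|\Lambda\|_2=O(2^{-d/8})$.

A uniform fourth root of unity can be written as $\frac{1-i}2(\epsilon+i\epsilon')$ with independent signs $\epsilon,\epsilon'$. So $\Lambda$ is a real polynomial of degree at most $2\kappa$ in independent signs. By (A3) and $2^{d/16}\ge\ell^{\kappa+1}$,

$$\|\Lambda\|_p=O(\ell^\kappa2^{-d/8})\le\tfrac12\,2^{-d/16}.$$

Markov's inequality gives

$$\Pr[|\Lambda|>1/2]\le2^{-dp/16}=2^{-8q\ell d}.$$

There are at most $|\mathcal X\times\mathcal Y|^{d+1}\le2^{4q\ell d}$ affine subspaces of dimension $d$. So, with probability $1-o(1)$, the average of $\sigma$ is at least $1/2$ on every separated subspace.

*The quantum penalty.* For uniform $x$, the expected penalty of the measurement outcome is the uniform average of $|\alpha(z)|^2\sigma(z)$ over $\mathcal X\times\mathcal Y$. By (4) and Markov's inequality, it is at most $4\eta$ with probability at least $1/2$. Fix an $r$ for which both this bound and the bound on separated subspaces hold.

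*Large subspaces.* Let $W$ be an affine subspace of dimension greater than $\ell^{0.95}$. Independently choose a uniform point $z_0\in W$ and uniform direction vectors $u_1,\dots,u_d$ of $W$. Each point $z_0+\sum_j\lambda_ju_j$, with $\lambda\in\mathbb F_2^d$, is uniform on $W$. For $\lambda\ne0$, the vector $\sum_j\lambda_ju_j$ is uniform on the direction space. The probability that one of these vectors has its $\mathcal X$ part in $\mathcal E$ is at most

$$2^d\,|\mathcal E|\,|\mathcal Y|\,2^{-\ell^{0.95}}=o(1).$$

Otherwise the $u_j$ are linearly independent, since $0\in\mathcal E$, and the $2^d$ points form a separated subspace. As $\sigma\ge0$, its average on $W$ is at least $(1-o(1))/2\ge1/3$. This proves (ii).

### Step 5: Counting gates

The circuit holds $x$ on $\nu\ell$ qubits, in coordinates given by a basis of $Q$. It proceeds as follows.

1. Prepare the uniform superposition of $v$, and compute $\Gamma(v)$ into ancillas.
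2. Apply $U_a$, with $a=x+L\Gamma(v)$, to $q$ further qubits.
3. Uncompute $\Gamma(v)$, leaving $|x\rangle|\psi_x\rangle$.
4. Compute $r_1(w)$ and $r_2(w)$, apply $\mathrm{diag}(1,i)$ and $Z$ to them respectively, and uncompute them.
5. Apply Hadamard gates to the $d+q$ fingerprint qubits.

Each $a_j$ is a linear function of stored bits. So a circuit $C_j$ of CNOT and $CZ$ gates applies $P_{a_j}$ up to a phase, and $C_j^\dagger VC_j$ applies $V_{a_j}$ exactly. The second stage thus uses $\ell$ copies of $V$.

It remains to evaluate $\mu+1$ polynomials of degree $O(\ell)$, for which we use the method of [12]. With $B=\lceil\ell^{0.9}\rceil$, compute the powers $v,v^2,\dots,v^B$ once. Every fixed polynomial of degree less than $B$ is an $\mathbb F_2$-affine function of them. Horner's rule in $v^B$ then evaluates each polynomial of $\Gamma$ with $O(\ell^{0.1})$ further field multiplications. The polynomial for $r$ is treated in the same way.

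In total there are $O(\ell^{0.9})$ field multiplications. Each takes $O(\log^2\ell)$ Toffoli gates acting into fresh ancillas. Including uncomputation, the circuit has $O(\ell^{0.9}\log^2\ell)$ Toffoli gates.

By (A4), each of these can be replaced by Clifford gates and $\mathrm{polylog}(\ell)$ copies of $V$, with any prescribed inverse polynomial error. Since $\sigma\le\ell^{O(1)}$, we can choose the error so that the expected penalty rises by at most $\eta$. The number of copies of $V$ is $\ell+\ell^{0.9}\mathrm{polylog}(\ell)$. This proves (i) and completes the proof of Lemma 8. ∎

## Appendix E: Proofs of Theorems 6 and 3

*Proof of Theorem 6.* Apply Lemma 8 with $\eta=\delta/300$, and let $\ell'=\ell+o(\ell)$ be the number of copies of $V$ used. Fix $\ell$, depending only on $V$ and $\delta$, so large that

$$(1-\delta)\ell'<(1-\delta/2)\ell,\qquad\dim\mathcal Y\le\nu\ell,\qquad\ell^{0.95}\le\delta\nu\ell/10 .$$

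The width of the circuit and $\max\sigma$ are now constants.

Let $U$ be the tensor product of $t=\lfloor k/\ell'\rfloor$ copies of the circuit. It acts on $O(k)$ qubits. Let $X_0\cong\mathcal X^t$ be the set of inputs with all ancillas zero. Let $\mathcal R$ consist of the pairs whose inputs $x_i$ and designated output registers $y_i$ satisfy

$$\sum_{i=1}^t\sigma(x_i,y_i)\le\delta t/30 .$$

For $U$, the summands are independent and have mean at most $5\eta=\delta/60$. By (A2), $\mathrm{succ}(U)\ge1-e^{-\Omega(t)}$.

For large $k$, the bound $K\le(1-\delta)\nu k$ gives

$$K/t\le(1-\delta)\nu\ell'(1+1/t)\le(1-\delta/2)\nu\ell.$$

Since $N=\dim\mathcal X+\dim\mathcal Y\le2\nu\ell$,

$$\dim\mathcal X-K/t\ge\delta\nu\ell/2\ge\ell^{0.95}+(\delta/5)N .$$

Given $g\in\mathcal{PAR}^{(K)}$, restrict it to $X_0$ and keep only the designated output registers. Lemma 7, with $w_0=\ell^{0.95}$, $\rho=\delta/5$ and $\beta=1/3$, gives $\mathrm{succ}(g)\le e^{-\Omega(t)}$. Finally, $t=\Omega(k)$. ∎

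*Proof of Theorem 3.* Take $X_0$, $\mathcal R$, $U$ and $c$ from Theorem 6, and call the width there $n_0=O(k)$. Let $n=n_0+n_1$ with $n_1\ge|\mathcal R|+1$. Since $|\mathcal R|\le4^{n_0}$, this allows every $n\ge2^{Ck}$ for a suitable $C$. The sample contains one copy of $\mathcal R$ for each value of the extra output bits:

$$S=\big\{\big((x,0),(y,\lambda)\big):(x,y)\in\mathcal R,\ \lambda\in\mathbb F_2^{n_1}\big\}.$$

Every $U\otimes X^\lambda$ belongs to $\mathcal{STAB}^{(k)}_V$. Its function equals $f_U$ on copy $\lambda$ and vanishes on the other copies.

Put $\Sigma=|X_0|\,\mathrm{succ}(U)$. The probability that no copy receives only positive signs is

$$(1-2^{-|\mathcal R|})^{2^{n_1}}\le e^{-2}.$$

If some copy does, the supremum of the signed sum is at least $\Sigma$. In any case it is at least $-\Sigma$. For large $k$, therefore,

$$m\,\hat R_S\big(\mathcal{STAB}^{(k)}_V\big)\ge(1-2e^{-2})\Sigma>|X_0|/2 .$$

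Now let $g\in\mathcal{PAR}^{(K)}$, and let $g'(x)$ be the first $n_0$ bits of $g(x,0)$. The map $g'$ also uses at most $K$ queries. The function $f_g$ equals one on exactly $|X_0|\,\mathrm{succ}(g')\le2^{-ck}|X_0|$ sample points, and zero on the rest. This bounds the signed sum for every choice of signs, so

$$m\,\hat R_S\big(\mathcal{PAR}^{(K)}\big)\le2^{-ck}|X_0| .$$

The theorem follows with $c/2$ in place of $c$. ∎

## Appendix F: Proof of Theorem 5

*The circuit.* Let $\ell$ be even. For $x=(x^1,x^2,x^3)\in(\mathbb F_2^\ell)^3$, define

$$F(x)=(x^2\cdot x^3,\ x^1\cdot x^3,\ x^1\cdot x^2).$$

We compute all three inner products with $\ell+3$ $CCZ$ gates. The circuit is a finite-field relative of Jordan's gradient algorithm [18], and it uses a phase polynomial cancellation of the kind found in [19].

Write $|x^i|$ for the parity of $x^i$. For $v\in\mathbb F_2^3$ we have, modulo 2,

$$\sum_{j=1}^\ell\prod_{i=1}^3(x^i_j+v_i)+v_2v_3|x^1|+v_1v_3|x^2|+v_1v_2|x^3|=\sum_{j=1}^\ell x^1_jx^2_jx^3_j+v\cdot F(x).$$

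Each of the $\ell+3$ terms on the left is implemented as a sign by one $CCZ$ gate conjugated by CNOT gates. Conjugating the whole circuit by Hadamard gates on the three $v$ qubits gives

$$|x,y\rangle\mapsto\pm|x,y+F(x)\rangle.$$

The sign does not affect the transition probabilities.

*Affine subspaces.* We claim that the graph of $F$ contains no affine subspace of dimension greater than $3\ell/2$. Such a subspace projects injectively to the inputs, and $F$ is affine on its image. Let $A$ be the direction space of that image. The polar bilinear forms $B_1,B_2,B_3$ of the components of $F$ then vanish on $A\times A$.

We use the familiar fact that $3\times3$ alternating matrices have full noncommutative rank [20], in explicit form. Put

$$J_1=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad J_2=J_1^{\mathsf T},\qquad J_3=I.$$

The bilinear form $\sum_iB_i\otimes J_i$ on $\mathbb F_2^{6\ell}$ is a direct sum of $\ell$ copies of

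$$\begin{pmatrix}0&I&J_2\\ I&0&J_1\\ J_2&J_1&0\end{pmatrix}.$$

A kernel vector $(u_1,u_2,u_3)$ satisfies $u_1=J_1u_3$, $u_2=J_2u_3$ and $(J_2J_1+J_1J_2)u_3=0$. Since $J_2J_1+J_1J_2=I$, the form is nondegenerate. It vanishes on $A\otimes\mathbb F_2^2$, so $2\dim A\le3\ell$. This proves the claim.

*The distribution.* Fix an even $\ell$ with $(1-\delta)(\ell+3)<(1-\delta/2)\ell$. Let $U$ consist of $t=\lfloor k/(\ell+3)\rfloor$ parallel copies of the circuit, padded with idle qubits to width $3k$. To sample from $D$, choose each $x_i\in\mathbb F_2^{3\ell}$ uniformly, set all other input bits to zero, and pair this input with the output of $U$.

Apply Lemma 7 with

$$\sigma(x,y)=\mathbf 1[y\ne F(x)],\qquad N=3\ell+3,\qquad w_0=3\ell/2,\qquad\beta=2^{-N},\qquad\rho=\delta/8.$$

For large $k$ we have $K/t\le(1-\delta/2)\frac32\ell$, and so $3\ell-K/t\ge w_0+\frac34\delta\ell\ge w_0+\rho N$. The lemma and (1) give $c>0$ such that

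$$\Pr_{z\sim D}[f_g(z)=1]\le2^{-ck}\qquad\text{for all }g\in\mathcal{REV}^{(K)} .$$

*The complexities.* Let the $\epsilon_i$ be either uniform signs or standard normal variables. On the support of $D$ we have $f_U=1$. Following $U$ by a NOT gate gives a function that vanishes there. The quantum complexity is therefore at least

$$\frac1m\,\mathbb E\max\Big\{0,\sum_i\epsilon_i\Big\}=\frac1{2m}\,\mathbb E\Big|\sum_i\epsilon_i\Big|\ge\frac1{\sqrt{8m}},$$

where for signs we used Khintchine's inequality.

In both cases $\mathbb E\,e^{\epsilon_i}\le2$. So for each $g\in\mathcal{REV}^{(K)}$, averaging over the sample and the $\epsilon_i$,

$$\mathbb E\exp\Big(\sum_i\epsilon_if_g(z_i)\Big)\le(1+2^{-ck})^m .$$

Jensen's inequality now gives

$$\mathbb E\max_g\sum_i\epsilon_if_g(z_i)\le\ln|\mathcal{REV}^{(K)}|+m2^{-ck}.$$

An element of $\mathcal{REV}^{(K)}$ is specified by at most $K+1$ affine maps, separated by Toffoli gates in a fixed position. Hence $\ln|\mathcal{REV}^{(K)}|=O((K+1)n^2)=O(k^3)$. Dividing by $m$ completes the proof. ∎
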